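# The Cost of Privacy for the Feature-based Newsvendor with Lagged Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhou and Wang (2024) learn a linear inventory policy with $p$ features from $n$ independent records under $\mu$-Gaussian differential privacy. Up to logarithms their regret is $p/n+r^2$, where $r=p/(\mu n)$, just as for a smooth loss. Their application uses lagged demand as a feature, so one day's demand enters several rows of the data. We determine how far their guarantee extends to this setting. When $m$ of the features are lags and each day is protected, the minimax regret is, up to logarithms,
$$\frac pn+\min\big\{\sqrt m\,r^2,\ r^{8/5}\big\}.$$
The lower bound applies to every private algorithm, and follows from a score attack that charges the score of each day to the preceding days. The upper bound is attained by noisy gradient descent with convolution smoothing, with a bandwidth for each row chosen by a convex program. If the demand errors are independent of the features, the rate $p/n+r^2$ is attainable again.

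**Keywords:** newsvendor; differential privacy; lagged features; convolution smoothing; minimax lower bound.

## 1. Introduction

Recent demand is a common feature in data-driven inventory planning. Two examples are the following.

- *Healthcare.* The nurse-staffing study of Ban and Rudin (2019) uses many past demands as features.
- *Food service.* The restaurant study of Zhao et al. (2024) uses the demands observed one and two weeks earlier, along with calendar and weather variables.

Zhao et al. (2024) give a differentially private algorithm for such problems. A central finding is that the kink of the newsvendor loss does not affect the rate of the regret, even with heteroscedastic errors. Their theory treats the rows $(d_t,x_t)$ of demands and features as independent, and it protects one row.

With $m$ lags, one day's demand occupies $m+1$ rows. Protecting the day through group privacy replaces $\mu$ by $\mu/(m+1)$, which would multiply the privacy term by about $m^2$. We ask how much of this factor is necessary.

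A heuristic suggests the answer. Suppose the lag coefficients have size $m^{-1/2}$. Changing one demand moves $m$ residuals by about $m^{-1/2}$ each, so about $\sqrt m$ of them cross the kink. The squared sensitivity of the gradient grows by the factor $\sqrt m$. Smoothing with bandwidth $\varpi\ge m^{-1/2}$ lowers this factor to $1/\varpi$, at the price of a squared bias $\varpi^4$. Balancing $r^2/\varpi$ against $\varpi^4$ gives $r^{8/5}$. We prove that this trade-off is attainable and that no algorithm can improve on it.

### 1.1. Contributions

#### 1.1.1. A lower bound for all private algorithms.

Theorem 2 shows that lags multiply the privacy term by $\min\{\sqrt m,r^{-2/5}\}$, up to logarithms. This holds even if all other features are public. For example, let $m\asymp p\asymp n^{1/2}$ and $\mu=n^{-1/4}$. The rate for independent rows is then $n^{-1/2}$, whereas the minimax rate with lags is $n^{-2/5}$.

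#### 1.1.2. An algorithm that attains the bound.

The heuristic describes typical data, but privacy must also hold when every residual sits at the kink. We widen the bandwidths of individual rows until no day has too much influence, and prove that this adjustment is stable. The resulting algorithm is optimal up to logarithms for all $2\le m<p\le n$ and $\mu\le1$ (Theorems 1 and 3).

#### 1.1.3. The role of heteroscedasticity.

For errors independent of the features, as in Ban and Rudin (2019), lags cost only logarithmic factors (Theorem 4). The heteroscedasticity that Zhao et al. (2024) allow at no cost therefore has a polynomial cost once lags are present.

### 1.2. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, and $D_u$ for the diagonal matrix with diagonal $u$. Row $t$ of a matrix $V$, viewed as a column vector, is $V_t$. The vector $u_-$ is $u$ without its first coordinate. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout,
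$$2\le m<p\le n,\qquad 0<\mu\le1,\qquad L=\log n,\qquad r=\frac p{\mu n}.$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model constants $(\tau,R,\upsilon,\lambda,f_l,f_u,l_0)$ of Section 3. Standard facts on sub-Gaussian variables are taken from Vershynin (2018).

Section 2 reviews related work, Section 3 states the model, and Section 4 gives the algorithm. Section 5 presents the regret bounds and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Related Review

*Private newsvendor problems.* Chen and Chua (2023, and their article on the differentially private newsvendor) and Zhao et al. (2024) combine noise injection with convolution smoothing (Fernandes et al. 2021) for independent records. For independent records, Cai et al. (2021) show that a privacy term of order $r^2$ is necessary in linear regression. Our demand model is a quantile autoregression with covariates (Koenker and Xiao 2006).

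*Privacy for dependent data.* Protecting one day is event-level privacy (Dwork et al. 2010). The closest work on overlapping windows is Schuchardt et al. (2025). They observe that row-level guarantees understate the leakage in forecasting, and they analyze privacy amplification by subsampling windows. Roth and Avella-Medina (2025), Sopa et al. (2026), and Chen and Zhu (2026) study private estimation from dependent data. In the local model, Issartel and Roueff (2026) show that dependence worsens the cost of privacy for spectral estimation. We know of no earlier central-model lower bound showing that overlapping windows increase the minimax cost of privacy.

*Techniques.* Our lower bound builds on fingerprinting and score attacks (Bun et al. 2014, Kamath et al. 2022, Cai et al. 2023), in the van Trees form (Gill and Levit 1995, Cai et al. 2024). Privacy enters through a $\chi^2$ inequality, as in Nikolov and Tang (2023). Moving a derivative to other variables by integration by parts is familiar from Malliavin weights (Fournié et al. 1999). The factor $\sqrt m$ parallels the total influence of the majority function (O'Donnell 2014). For the upper bound, controlling sensitivity by a convex program follows Raskhodnikova and Smith (2016), and stable reweighting appears in Brown et al. (2023). The new ingredients are the bandwidth program (Proposition 1) and the decomposition of the score (Proposition 3).

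## 3. Problem Formulation

### 3.1. Feature-based Newsvendor Problem with Lagged Demand

The record of day $t\in\{1,\dots,n\}$ consists of the demand $d_t$ and covariates $w_t\in\mathbb R^{p-m-1}$. The records of days $1-m,\dots,0$ contain only a demand. The model is
$$d_t=x_t^\top\beta^*+\varepsilon_t,\qquad x_t=(1,w_t^\top,d_{t-1},\dots,d_{t-m})^\top\in\mathbb R^p .$$
The case $p=m+1$ is a pure autoregression. Demand is measured from a public reference level. For a fixed $R\ge1$, we assume
$$\beta^*\in\mathcal B=\{\beta:\ |\beta_1|\le R,\ \|\beta_-\|\le1\}.$$
This plays the role of the warm start in Zhao et al. (2024).

Let $h$ and $b$ be the unit holding and lost-sales costs. Put $\tau=b/(b+h)$ and $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. In units of $b+h$, the regret of the policy $x\mapsto x^\top\beta$ is
$$\mathcal R(\beta)=\frac1n\sum_{t=1}^n\mathbb E\{\rho_\tau(d_t-x_t^\top\beta)-\rho_\tau(d_t-x_t^\top\beta^*)\}.$$
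Thus $\mathcal R(\hat\beta)$ evaluates a released policy on an independent copy of the series. For identically distributed rows it is the usual excess population risk.

### 3.2. Assumptions

Let $\mathcal F_t$ be generated by the records up to day $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $w_t$.

**Condition 1 (Features).**

(a) The vector $w_t$ has mean zero and is independent of $\mathcal F_{t-1}$. Moreover, $\mathbb E\exp\{(x_t^\top u)^2/\upsilon^2\}\le2$ for every unit vector $u$.

(b) For every $u\in\mathbb R^p$, we have $\mathbb E(|x_t^\top u|\mid\mathcal F_{t-m-1})\ge\lambda\|u_-\|$.

**Condition 2 (Noise).** Given $\mathcal G_t$, the error $\varepsilon_t$ has a distribution function $F_t$ with $F_t(0)=\tau$. Its density is $l_0$-Lipschitz, at most $f_u$ everywhere, and at least $f_l$ on $[-1,1]$.

All these constants are positive. Let $\mathcal P$ be the set of laws that satisfy both conditions with some $\beta^*\in\mathcal B$.

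The conditions are time-series counterparts of those in Zhao et al. (2024). Condition 1(b) excludes collinear features and resembles the block small-ball condition of Simchowitz et al. (2018).

**Lemma 1.** Let $H(y)=\int_0^y\min(u,1)\,du$ and $\delta=\beta-\beta^*$. For every law in $\mathcal P$,
$$f_lH(\lambda\|\delta_-\|)\le\mathcal R(\beta)\le f_u\upsilon^2\|\delta\|^2/2 .$$

## 4. A Privacy-Preserving Algorithm for Lagged Features

### 4.1. Preliminaries on Gaussian Differential Privacy

Two data sets are neighbors if they differ in the record of one day. An algorithm is $\mu$-GDP if its output laws on any two neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. We use three facts from Dong et al. (2022).

1. Adding $N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
2. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP.
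3. The output laws of a $\mu$-GDP algorithm on neighbors have Rényi divergence of order two at most $\mu^2$. Hence their $\chi^2$-divergence is at most $e^{\mu^2}-1\le2\mu^2$.

### 4.2. Proposed Algorithm

Fix a bandwidth $\varpi\in[1/n,1]$. For sufficiently large constants $C_0,C_1,C_2\geq 1$, set
$$B=C_0\sqrt L,\quad M=B\sqrt p,\quad \Lambda=C_1\{\min(\sqrt m,1/\varpi)+L\},\quad T=\lceil C_2L^3\rceil .$$
A *block* $I$ is a set of $p$ consecutive days. Its gradient $G_I(\beta)$ at $\beta\in\mathcal B$ is computed in three steps.

*Step 1: features.* Clip the lag features to $[-B,B]$. Let $X^{\rm cov}$ and $X^{\rm lag}$ be the matrices of covariates and clipped lags in the block. Let $\omega$ be the Euclidean projection of the all-ones vector $\mathbf 1$ onto
$$\{\omega\in[0,1]^I:\ \|D_\omega X^{\rm cov}\|\le M\}.$$
Define
$$\bar X=\big[\ \mathbf 1,\ \ D_\omega^2X^{\rm cov},\ \ \min(1,M/\|X^{\rm lag}\|)\,X^{\rm lag}\ \big].$$
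Then $\|\bar X\|\le2M$.

*Step 2: bandwidths.* Compute $x_t^\top\beta-d_t$ using the clipped lags, and clip the result to $[-1,1]$. Call it $e_t$, and put $\bar e_t=\max(|e_t|,\varpi)$. Let $\gamma_1,\dots,\gamma_m$ be the lag coefficients of $\beta$. Set $\gamma_0=1$ and $\gamma_j=0$ for all other $j$. Let $u\in(0,\infty)^I$ solve
$$\min_u\ \sum_{t\in I}\Big(\frac12\bar e_t^2u_t^2-\log u_t\Big)\quad\text{subject to}\quad\sum_{t\in I}\log(1+\gamma_{t-i}^2u_t^2)\le\Lambda\ \text{ for every day }i.\tag{1}$$

*Step 3: gradient.* Set $\psi_t=\tfrac12e_tu_t+\tfrac12-\tau$ and $G_I(\beta)=\bar X^\top\psi$.

In the variables $\log u_t$, the objective of (1) is strictly convex and coercive, and the feasible set is nonempty, closed and convex. The solution therefore exists and is unique. Decreasing a coordinate preserves feasibility, so $u_t\le1/\bar e_t$ and $|\psi_t|\le1$.

Let $\bar K$ be the distribution function of the uniform kernel on $[-1,1]$. Then $\psi_t=\bar K(e_tu_t)-\tau$, so row $t$ is smoothed with bandwidth $1/u_t$. If $(1/\bar e_t)_{t\in I}$ is feasible, it is the solution. In that case $\psi_t=\bar K(e_t/\varpi)-\tau$, which is ordinary convolution smoothing.

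**Algorithm 1.** Let $N=p\lfloor n/(pT)\rfloor$. If $N<2p$, output $0$. Otherwise divide the first $NT$ days into $T$ consecutive stages, each consisting of $N/p$ disjoint blocks. Starting from $\beta^{(0)}=0$, compute for $k=0,\dots,T-1$
$$\beta^{(k+1)}=\Pi_{\mathcal B}\Big[\beta^{(k)}-\frac\eta N\Big\{\sum_{I\text{ in stage }k}G_I(\beta^{(k)})+\sigma g_k\Big\}\Big].$$
Here $\Pi_{\mathcal B}$ is Euclidean projection, the $g_k$ are independent $N(0,I_p)$ vectors, and
$$\eta=\frac1{24B^2f_u},\qquad\sigma=\frac{52LBM\sqrt\Lambda}\mu .$$
Output $\beta^{(T)}$.

### 4.3. Privacy-protection Guarantee

**Proposition 1.** For every $\beta\in\mathcal B$ and every data set, changing one record changes $G_I(\beta)$ by at most $26LBM\sqrt\Lambda$.

**Theorem 1 (Privacy).** Algorithm 1 is $\mu$-GDP.

*Proof.* Fix two neighbors that differ on day $i$. Only rows $i,\dots,i+m$ change, and they meet at most two blocks. By Proposition 1, the stage sums have sensitivities $\Delta_k$ for this pair, uniformly in the iterates, with $\sum_k\Delta_k\le\mu\sigma$. Apply Facts 1 and 2 on the data space consisting of these two data sets. The resulting parameter is $(\sum_k\Delta_k^2)^{1/2}/\sigma\le\mu$. ∎

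## 5. Theoretical Performance

Define
$$\Psi=\min\Big\{1,\ \frac pn+\min\big(\sqrt m\,r^2,\ r^{8/5}\big)\Big\}.$$

### 5.1. Lower Bound on the Regret

For the lower bound, the class must leave room for nearly Gaussian autoregressions. With $q=\Phi^{-1}(\tau)$ and a suitable absolute constant $\upsilon_0$, we require
$$R\ge|q|,\quad\upsilon\ge\upsilon_0,\quad\lambda\le\tfrac12,\quad f_l\le\tfrac12\varphi(|q|+2),\quad f_u\ge1,\quad l_0\ge1.\tag{2}$$

**Theorem 2 (Lower bound).** Under (2), every $\mu$-GDP algorithm $\hat\beta$ satisfies
$$\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat\beta)\gtrsim L^{-6}\,\Psi .$$
This remains true if privacy is required only for changes of one demand, with the covariates held fixed.

The proof uses privacy only through Fact 3. It therefore also covers $(\mu^2/2)$-zero-concentrated privacy and pure $\mu$-differential privacy.

### 5.2. Regret Analysis of the Algorithm

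**Theorem 3 (Upper bound).** For every $\varpi\in[1/n,1]$, the output $\hat\beta$ of Algorithm 1 satisfies
$$\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat\beta)\lesssim L^3\Big(\frac pn+\varpi^4\Big)+L^{11}\min\Big(\sqrt m,\frac1\varpi\Big)r^2 .$$

Take $\varpi^4=\min(1,\sqrt m\,r^2,r^{8/5})$, which is admissible because $r\ge1/n$. The regret is also bounded on $\mathcal B$ by Lemma 1. Together with Theorem 2, this gives our main result.

**Corollary 1 (Minimax regret).** Under (2),
$$L^{-6}\,\Psi\ \lesssim\ \inf_{\hat\beta:\ \mu\text{-GDP}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal R(\hat\beta)\ \lesssim\ L^{11}\,\Psi .$$

Up to logarithms, the nonprivate rate $p/n$ is thus attainable exactly when
$$\mu\gtrsim\min\big\{m^{1/4}(p/n)^{1/2},\ (p/n)^{3/8}\big\}.$$
This includes every fixed $\mu$, whatever the number of lags. For independent rows, $\mu\gtrsim(p/n)^{1/2}$ suffices.

**Theorem 4 (Independent errors).** Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which $F_t$ equals one unknown, nonrandom $F$ for all $t$. Some $\mu$-GDP algorithm satisfies
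$$\sup_{\mathcal P_0}\mathbb E\,\mathcal R(\hat\beta)\lesssim L^{12}(p/n+r^2).$$

**Remark 1.** The factor $\sqrt m$ enters Theorem 3 only as a bound on the $\ell_1$ norm of the lag coefficients. If that norm is known to be at most some $s\ge1$, one can add this constraint to $\mathcal B$ and replace $\sqrt m$ by $s$.

### 5.3. Proof Strategy and Key Intermediate Results

We perturb a Gaussian autoregression so that its conditional $\tau$-quantile moves while the error density changes only in a narrow window.

*The error densities.* Fix a smooth function $\chi$ supported on $[-1,1]$, with $\chi=1$ on $[-\frac14,\frac14]$ and $\int\chi=0$. Fix a smooth function $\mathrm{cl}$ that is the identity on $[-1,1]$ and satisfies $|\mathrm{cl}|\le2$ and $0\le\mathrm{cl}'\le1$. For $\varpi\in(0,1]$ and a small constant $c_1$, put
$$\epsilon=c_1\varpi^2,\qquad\bar a=\epsilon\,\mathrm{cl}(a/\epsilon),\qquad\kappa(a)=\Phi(q+\bar a)-\tau,$$
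$$F(z,a)=\Phi(z)-\kappa(a)\,\chi\Big(\frac{z-q}\varpi\Big),\qquad f=\partial_zF .$$
We have $|\kappa|\le\epsilon$ and $|\kappa'|\le1$. Hence $|f-\varphi|\le Cc_1\varpi$ and $|\partial_zf-\varphi'|\le Cc_1$, and both differences vanish when $|z-q|>\varpi$. For small $c_1$, the function $f(\cdot,a)$ is therefore a density, and
$$0.99\varphi\le f\le1.01\varphi,\qquad|\partial_zf|\le1,\qquad\int zf(z,a)\,dz=0,\qquad F(q+\bar a,a)=\tau.\tag{3}$$
The third identity uses $\int\chi=0$, and the fourth uses $|\bar a|\le\varpi/4$.

*The lag coefficients.* Let $m_0\in(m/4,m/2]$ be a power of two. The Rudin–Shapiro polynomial with $m_0$ coefficients $\pm1$ has modulus at most $\sqrt{2m_0}$ on the unit circle (Rudin 1959). Using its signs, set $\gamma_j=\pm1/(20\sqrt{m_0})$ for $1\le j\le m_0$. Collect the remaining nonconstant features in
$$y_t=(w_t^\top,d_{t-m_0-1},\dots,d_{t-m})^\top\in\mathbb R^{p'},\qquad p'=p-1-m_0\ge p/3 .$$

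*The laws.* Let the covariates and initial demands be independent standard normal. For $\theta\in\mathbb R^{p'}$, put $a_t=y_t^\top\theta$ and define $P_\theta$ by
$$d_t=\sum_{j=1}^{m_0}\gamma_jd_{t-j}+(a_t-\bar a_t)+z_t,\qquad z_t\mid\mathcal G_t\sim f(\cdot,a_t).\tag{4}$$
By (3), the conditional $\tau$-quantile of $d_t$ is exactly $q+\sum_j\gamma_jd_{t-j}+y_t^\top\theta$. Let $\tilde P_\theta$ be the law obtained by deleting the term $a_t-\bar a_t$ from (4).

For $t\le0$, set $y_t=0$, $a_t=0$ and $z_t=d_t$. This is consistent with $f(\cdot,0)=\varphi$. Index vectors and matrices by the days $1-m,\dots,n$. Let $\Gamma$ and $\Theta$ be the strictly lower triangular matrices such that, for $t\ge1$, $(\Gamma d)_t=\sum_j\gamma_jd_{t-j}$ and $(\Theta d)_t$ is the lag part of $a_t$. Their rows $t\le0$ are zero. Write $A=I-\Gamma$. A Toeplitz matrix has norm at most the supremum of its symbol, so $\|\Gamma\|\le0.08$.

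*The prior.* Let the coordinates of $\theta$ be independent, with density proportional to $\cos^2\{\pi\sqrt{p'}\theta_j/(2\varrho)\}$ on $|\theta_j|\le\varrho/\sqrt{p'}$. Then $\|\theta\|\le\varrho$. Call a point of the support *regular* if $\|\Theta\|\le c_2\varpi$. We assume
$$\varrho\le c_3\varpi^2/\sqrt L,\tag{5}$$
where the small constants $c_1,c_2,c_3$ are chosen in that order.

**Proposition 2.** Under (2) and (5):

(i) The parameter $\theta$ is regular with prior probability at least $1-n^{-30}$.

(ii) For every $\theta$ in the support, $\tilde P_\theta$ satisfies Condition 1(a) and is within total variation distance $n^{-30}$ of $P_\theta$.

(iii) If $\theta$ is regular, then $P_\theta\in\mathcal P$.

The score of $\tilde P_\theta$ is
$$S=\sum_ts_ty_t,\qquad s_t=\partial_a\log f(z_t,a_t).$$
A standard score attack charges $s_ty_t$ to record $t$. The multiplier $s_t$ has size $1/\varpi$ with probability of order $\varpi$, so its mean absolute value does not shrink with $\varpi$. The next proposition splits the same score into pieces of typical size $\sqrt\varpi$ in each direction.

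**Proposition 3 (Decomposition of the score).** Suppose that (5) holds, $\theta$ is regular, and $\varpi^2\ge\max(1/m,\,p/n)$. There is a random matrix $U$, with one row for each day, such that under $\tilde P_\theta$,
$$\sum_iU_i=S,\qquad\mathbb E\{U_i\mid w,(d_j)_{j\ne i}\}=0,\qquad\mathbb E\|U\|^2\lesssim L^6n\varpi .$$

## 6. Concluding Remarks and Discussions

With lagged demand and heteroscedastic errors, the smooth-loss rate of Zhao et al. (2024) is unattainable under sufficiently strong privacy. Corollary 1 identifies the rate that replaces it. Convolution smoothing attains this rate, with a bandwidth that now depends on the privacy budget.

Several questions remain. Our bounds differ by a power of $\log n$, and the constants in Algorithm 1 have not been tuned for practice. The hard instances are time-homogeneous but start from a fixed law, so we have not proved the lower bound for the subclass of stationary series. Finally, we consider the release of a linear policy. Releasing a single order quantity may cost less.

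## Appendix A. Technical Lemmas

**Lemma 2.** Assume Condition 1(a). Let $\mathcal E$ be the event that $|d_t|\le B$ for all $t<n$, and that the covariate and lag matrices of every $p$ consecutive rows have norm at most $M$. For large $C_0$, we have $P(\mathcal E)\ge1-n^{-30}$. On $\mathcal E$, each $\|x_t\|\le2M$, and the feature matrix of any $N\ge p$ consecutive rows has squared norm at most $6B^2N$.

**Lemma 3.** Assume Condition 2. Let $\beta\in\mathcal B$ be determined by the records preceding a block $I$ and by independent noise. Compute $\bar e_t$ without clipping the lags. For large $C_1$, the vector $(1/\bar e_t)_{t\in I}$ is feasible for (1) with probability at least $1-n^{-31}$.

**Lemma 4.** Assume Condition 1(a), and let $Y$ have rows $y_t$. Let $\varsigma_t$ be $\mathcal F_t$-measurable, with
$$\mathbb E(\varsigma_t\mid\mathcal G_t)=0,\qquad\mathbb E(\varsigma_t^2\mid\mathcal G_t)\le k_1,\qquad\varsigma_t^2\le k_2 .$$
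Let $\Omega$ be a deterministic square matrix with $\|\Omega\|\le1$ and squared column norms at most $k_3$. With probability at least $1-2n^{-30}$,
$$\|\Omega D_\varsigma Y\|^2\lesssim L^2k_1(k_3n+p)+L^3k_2k_3p .$$

## Appendix B. Proof of Theorems

### B.1. Proof of Theorem 2

Take the coordinates of $\hat\beta$ that multiply $y_t$, and project them onto the ball of radius $\varrho$. The result $\hat\theta$ is private, and $\|\hat\theta-\theta\|\le2\varrho$. For regular $\theta$, Lemma 1 gives $\mathcal R(\hat\beta)\gtrsim\|\hat\theta-\theta\|^2$ under $P_\theta$.

*Step 1: the van Trees identity.* Draw $\theta$ from the prior density $\pi_0$, and draw the data from $\tilde P_\theta$. Since $\pi_0$ vanishes on the boundary of its support, integration by parts in $\theta$ gives
$$p'=\mathbb E\langle\hat\theta-\theta,S\rangle+\mathbb E\langle\hat\theta-\theta,\nabla\log\pi_0(\theta)\rangle .$$
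For this prior, $\mathbb E\|\nabla\log\pi_0\|^2=\pi^2p'^2/\varrho^2$. Suppose that
$$\mathbb E\langle\hat\theta-\theta,S\rangle\le p'/2.\tag{6}$$
The Cauchy–Schwarz inequality then yields $\mathbb E\|\hat\theta-\theta\|^2\ge\varrho^2/(4\pi^2)$. By Proposition 2, discarding irregular $\theta$ and replacing $\tilde P_\theta$ by $P_\theta$ lowers this expectation by at most $8\varrho^2n^{-30}$. Hence (5) and (6) imply
$$\sup_{\mathcal P}\mathbb E\,\mathcal R(\hat\beta)\gtrsim\varrho^2 .$$

*Step 2: the sampling term.* Write $\mathbb E_\theta$ for expectation under $\tilde P_\theta$. The $s_t$ are martingale differences with $\mathbb E_\theta(s_t^2\mid\mathcal G_t)\lesssim1/\varpi$. Thus, for every $\theta$ in the support,
$$|\mathbb E_\theta\langle\hat\theta-\theta,S\rangle|\le2\varrho(\mathbb E_\theta\|S\|^2)^{1/2}\lesssim\varrho\sqrt{np/\varpi}.\tag{7}$$
The choice $\varpi=1$, $\varrho=c\sqrt{p/(nL)}$ satisfies (5) and (6). It gives a lower bound of order $p/(nL)$.

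*Step 3: the use of privacy.* Let $\theta$ and $\varpi$ satisfy the hypotheses of Proposition 3. Let $\hat\theta^{(i)}$ be the output when $d_i$ is replaced by zero. Its law given the data does not depend on $d_i$, so
$$\mathbb E_\theta\langle\hat\theta^{(i)}-\theta,U_i\rangle=0 .$$
For any laws $P,Q$ and any function $g$, we have $|\mathbb E_Pg-\mathbb E_Qg|^2\le\chi^2(Q\|P)\,\mathbb E_Pg^2$. Apply this conditionally on the data, with $P$ and $Q$ the laws of $\hat\theta$ and $\hat\theta^{(i)}$. By Fact 3 and Jensen's inequality,
$$\mathbb E_\theta\langle\hat\theta-\theta,U_i\rangle\le\sqrt2\,\mu\,\big(\mathbb E_\theta\langle\hat\theta-\theta,U_i\rangle^2\big)^{1/2}.$$
There are at most $2n$ days, and $\sum_i\langle\hat\theta-\theta,U_i\rangle^2\le4\varrho^2\|U\|^2$. Summing over $i$ gives
$$\mathbb E_\theta\langle\hat\theta-\theta,S\rangle\le4\mu\varrho\sqrt n\,(\mathbb E_\theta\|U\|^2)^{1/2}\lesssim L^3\varrho\,\mu n\sqrt\varpi .\tag{8}$$

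*Step 4: the privacy term.* Let $\Psi_0=\min(1,\sqrt m\,r^2,r^{8/5})$. By Step 2 we may assume $\Psi_0\ge p/n$. Choose
$$\varpi=\max(m^{-1/2},\Psi_0^{1/4}),\qquad\varrho=cL^{-3}\Psi_0^{1/2}.$$
Then (5) holds, and $\varpi^2\ge\max(1/m,p/n)$. Also
$$\Psi_0\varpi=\max(\Psi_0/\sqrt m,\ \Psi_0^{5/4})\le r^2 .$$
The right side of (8) is therefore at most a constant times $c\mu nr=cp$. By (7) and Proposition 2(i), irregular $\theta$ contribute at most $Cc$ to the left side of (6). So (6) holds for small $c$, and the regret is at least of order $L^{-6}\Psi_0$. ∎

### B.2. Proof of Theorem 3

If $N<2p$, then $L^3p/n\gtrsim1$ and the claim follows from Lemma 1. Assume $N\ge2p$.

*Step 1: an ideal recursion.* Consider the recursion with the same Gaussian noise, the unmodified features, and
$$\psi_t=\bar K\{(x_t^\top\beta^{(k)}-d_t)/\varpi\}-\tau .$$
Apply Lemmas 2 and 3 along this recursion. By induction on $k$, it coincides with Algorithm 1 outside an event of probability $2n^{-30}$. Both stay in $\mathcal B$, so it suffices to analyze the ideal recursion. We include the noise vectors, which are independent of the data, in every $\mathcal F_t$.

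*Step 2: one stage.* Let $X$ be the feature matrix of stage $k$. Write $\delta=\beta^{(k)}-\beta^*$ and $\delta^+=\beta^{(k+1)}-\beta^*$. Decompose $\psi=\psi^{(0)}+\psi^{(1)}+\psi^{(2)}$, where
$$\psi_t^{(0)}=F_t(x_t^\top\delta)-\tau,\qquad\psi_t^{(1)}=\mathbb E(\psi_t\mid\mathcal G_t)-\psi_t^{(0)} .$$
The quantity $\mathbb E(\psi_t\mid\mathcal G_t)+\tau$ is the average of $F_t$ over $[x_t^\top\delta-\varpi,\,x_t^\top\delta+\varpi]$. Hence $|\psi_t^{(1)}|\le l_0\varpi^2/6$.

The $\psi_t^{(2)}$ are martingale differences bounded by one. Therefore
$$\mathbb E\langle\delta,X^\top\psi^{(2)}\rangle=0,\qquad\mathbb E\|X^\top\psi^{(2)}/N\|^2\le\upsilon^2p/N .$$
Put $\mathcal A=N^{-1}\sum_t\psi_t^{(0)}x_t^\top\delta\ge0$. Since $(\psi_t^{(0)})^2\le f_u\psi_t^{(0)}x_t^\top\delta$, on $\mathcal E$ we have
$$\|X^\top\psi^{(0)}/N\|^2\le6B^2f_u\mathcal A,\qquad\|X^\top\psi^{(1)}/N\|\lesssim\sqrt L\,\varpi^2 .$$
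Off $\mathcal E$, both vectors have norm at most $\max_t\|x_t\|$, whose fourth moment is $O(n^3)$. Their contribution there is $O(n^{-10})$.

The projection is nonexpansive, and $4\eta^2\cdot6B^2f_u=\eta$. Expanding the square gives
$$\mathbb E\|\delta^+\|^2\le\mathbb E\|\delta\|^2-\eta\,\mathbb E\mathcal A+C\eta\sqrt L\,\varpi^2\,\mathbb E\|\delta\|+C\eta^2\Big(L\varpi^4+\frac pN+\frac{p\sigma^2}{N^2}\Big)+Cn^{-10}.\tag{9}$$

*Step 3: curvature.* Let $Z=N^{-1}\sum_t|x_t^\top\delta|$. Condition 2 and the convexity of $H$ give $\mathcal A\ge f_lH(Z)$.

Condition 1(b) applies to all but the first $m\le N/2$ days of the stage. So the conditional mean of $Z$ at the start of the stage is at least $\lambda\|\delta_-\|/2$. Since $\|\delta_-\|\le2$, Jensen's inequality gives $\mathbb E\mathcal A\gtrsim\mathbb E\|\delta_-\|^2$.

For the intercept, on $\mathcal E$ we have $|\delta_1|\le\min(Z,2R)+\sqrt6B\|\delta_-\|$. Also $\min(Z,2R)^2\lesssim H(Z)$. Consequently,
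$$\mathbb E\|\delta\|^2\lesssim L\,\mathbb E\mathcal A+n^{-10}.$$

*Step 4: iteration.* Insert this bound in (9), use $\eta\asymp1/L$, and apply Young's inequality to the cross term:
$$\mathbb E\|\delta^+\|^2\le(1-cL^{-2})\,\mathbb E\|\delta\|^2+CL\varpi^4+CL^{-2}\Big(\frac pN+\frac{p\sigma^2}{N^2}\Big)+Cn^{-10}.$$
For large $C_2$, iterating over the $T$ stages yields
$$\mathbb E\|\beta^{(T)}-\beta^*\|^2\lesssim L^3\varpi^4+\frac pN+\frac{p\sigma^2}{N^2}.$$
Finally, $N\gtrsim n/L^3$ and $\sigma^2\lesssim L^5p\min(\sqrt m,1/\varpi)/\mu^2$. Lemma 1 completes the proof. ∎

### B.3. Proof of Theorem 4

We may assume $n\ge CL^3p$, since otherwise the output $0$ suffices. We use two phases, each with budget $\mu/\sqrt2$.

*Slopes.* Run Algorithm 1 on the first half of the series, with $\varpi=1$ and with $R+1$ in place of $R$. In the ideal recursion,
$$\mathbb E(\psi_t\mid\mathcal G_t)=F^\sharp(x_t^\top\delta)-\tau,$$
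where $F^\sharp$ is the convolution of $F$ with the uniform law on $[-1,1]$.

The $\tau$-quantile $q^\sharp$ of $F^\sharp$ lies in $[-1,1]$. Its density is at most $f_u$ everywhere and at least $f_l/4$ on $[-\frac32,\frac32]$. Hence
$$y\{F^\sharp(q^\sharp+y)-\tau\}\ge f_lH(|y|)/8 .$$
Appendix B.2 thus applies with $\psi^{(1)}=0$, once the intercept of the target is shifted by $q^\sharp$. The slope error $\delta_-=\hat\beta_--\beta_-^*$ satisfies $\mathbb E\|\delta_-\|^2\lesssim L^{11}(p/n+r^2)$.

*Intercept.* Divide the second half into $\lceil CL\rceil$ stages of $N'\asymp n/L$ days. Start from $\beta_1=0$. In each stage, with a fresh $g\sim N(0,1)$, update
$$\beta_1\leftarrow\Pi_{[-R,R]}\Big[\beta_1-\frac1{f_uN'}\Big\{\sum_t\big(\mathbf 1\{d_t\le\beta_1+x_{t,-}^\top\hat\beta_-\}-\tau\big)+\frac{\sqrt2(m+1)}\mu\,g\Big\}\Big].$$
One record changes at most $m+1$ indicators in total, so this phase is $(\mu/\sqrt2)$-GDP.

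Given $\mathcal G_t$, the $t$-th summand has mean within $\min(1,f_u|x_{t,-}^\top\delta_-|)$ of $F(\delta_1)-\tau$. On $\mathcal E$, these discrepancies average to at most $C\sqrt L\|\delta_-\|$. For $|\delta_1|\le2R$, Condition 2 gives
$$|\delta_1-\{F(\delta_1)-\tau\}/f_u|\le(1-c)|\delta_1| .$$
Each stage therefore multiplies $(\mathbb E\delta_1^2)^{1/2}$ by at most $1-c$, and adds at most
$$C\{(L\,\mathbb E\|\delta_-\|^2)^{1/2}+(L/n)^{1/2}+Lr\}.$$
Iterating and applying Lemma 1 proves the claim. ∎

## Appendix C. Proof of Propositions

### C.1. Proof of Proposition 1

Let the data sets differ on day $i$, and mark the second with primes. We have
$$\|\bar X^\top\psi-\bar X'^\top\psi'\|\le\|(\bar X-\bar X')^\top\psi\|+2M\|\psi-\psi'\|.\tag{10}$$

*The lag matrix.* The two clipped lag matrices differ on one diagonal, so their difference has norm at most $2B$. Radial retraction onto a ball is 2-Lipschitz in every norm. Since $\|\psi\|\le\sqrt p$, the lags contribute at most $4B\sqrt p=4M$ to (10).

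*The covariates.* These change only if $i\in I$. Let $\omega^0$ be the projection in Step 1 under the additional constraint $\omega_i=0$. Both $\omega^0$ and $D_{\omega^0}X^{\rm cov}$ are the same for the two data sets.

Setting coordinate $i$ of $\omega$ to zero preserves feasibility and raises $\|\mathbf 1-\omega\|^2$ by at most one. The projection inequality therefore gives
$$\|\omega-\omega^0\|^2\le\|\mathbf 1-\omega^0\|^2-\|\mathbf 1-\omega\|^2\le1 .$$
Now $(D_\omega^2-D_{\omega^0}^2)\psi=(D_\omega+D_{\omega^0})D_\psi(\omega-\omega^0)$. Hence
$$\|(X^{\rm cov})^\top(D_\omega^2-D_{\omega^0}^2)\psi\|\le2M .$$
The same bound holds for the second data set. The first term of (10) is thus at most $8M$ in total.

*The bandwidths.* Put $\Delta_t=2B|\gamma_{t-i}|$. Both $|e_t-e_t'|$ and $|\bar e_t-\bar e_t'|$ are at most $\Delta_t$. Define
$$\alpha_t=\bar e_tu_t\in(0,1],\qquad\ell_t=\log(\bar e_t/\bar e_t').$$
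The two programs (1) have the same feasible set. In the variables $\log u_t$, the gradient of the objective has coordinates $\alpha_t^2-1$. Adding the two first-order optimality inequalities gives
$$\sum_t(\alpha_t^2-\alpha_t'^2)\log(u_t/u_t')\le0 .$$
Substitute $\log(u_t/u_t')=\log(\alpha_t/\alpha_t')-\ell_t$, and use $(x^2-y^2)\log(x/y)\ge2(x-y)^2$. This gives
$$2\|\alpha-\alpha'\|^2\le\sum_t(\alpha_t-\alpha_t')(\alpha_t+\alpha_t')\ell_t,$$
and so
$$2\|\alpha-\alpha'\|\le\|D_\alpha\ell\|+\|D_{\alpha'}\ell\|.\tag{11}$$

Let $o_t=\min(1,2\Delta_tu_t)$. We claim that $\alpha_t|\ell_t|\le Lo_t$.

- If $\bar e_t\ge2\Delta_t$, then $|\ell_t|\le2\Delta_t/\bar e_t\le1$, so $\alpha_t|\ell_t|\le o_t$.
- If $\bar e_t<2\Delta_t$, then $\alpha_t\le o_t$ and $|\ell_t|\le\log(1/\varpi)\le L$.

Since $\min(1,x)\le2\log(1+x)$, the constraint for day $i$ gives
$$\|o\|^2\le32B^2\sum_t\log(1+\gamma_{t-i}^2u_t^2)\le32B^2\Lambda .$$
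The same bounds hold for the primed quantities. By (11), $\|\alpha-\alpha'\|\le6LB\sqrt\Lambda$.

Finally, $e_tu_t=\alpha_te_t/\bar e_t$, and
$$|e_t/\bar e_t-e_t'/\bar e_t'|\le\min(2,2\Delta_t/\bar e_t).$$
Hence $2|\psi_t-\psi_t'|\le|\alpha_t-\alpha_t'|+2o_t$, which gives $\|\psi-\psi'\|\le9LB\sqrt\Lambda$. So (10) is at most $8M+18LBM\sqrt\Lambda\le26LBM\sqrt\Lambda$. ∎

### C.2. Proof of Proposition 2

*(i)* The norm $\|\Theta\|$ is at most the maximum modulus, on the unit circle, of the polynomial whose coefficients are the lag coordinates of $\theta$. By Bernstein's inequality for trigonometric polynomials, this is at most twice the maximum over $Cm$ equally spaced points. The coordinates are independent, centered and bounded by $\varrho/\sqrt{p'}$. Hoeffding's inequality gives $\|\Theta\|\le C\varrho\sqrt L$ with probability at least $1-n^{-30}$. By (5), this is at most $c_2\varpi$.

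*(ii)* Under $\tilde P_\theta$, we have $d=A^{-1}z$ with $\|A^{-1}\|\le2$. By (3), the $z_t$ are conditionally sub-Gaussian martingale differences. Every unit linear form in $(d,w)$ is therefore centered and sub-Gaussian with an absolute constant. This proves Condition 1(a). It also gives
$$\tilde P_\theta\big(\max_t|a_t|>\epsilon\big)\le2n\exp(-c\epsilon^2/\varrho^2)\le n^{-30}.$$

Define $\Xi(\xi,a)$ by $F(\Xi,a)=\Phi(\xi)$. Generate both processes from the same covariates and the same independent standard normal variables $\xi_t$, with $z_t=\Xi(\xi_t,a_t)$. If $|a_t|\le\epsilon$ for all $t$ along the $\tilde P_\theta$ path, the two paths coincide. This proves the total variation bound.

*(iii)* Under $P_\theta$, the error is $\varepsilon_t=z_t-q-\bar a_t$. Condition 2 follows from (2) and (3). Also $\beta_1^*=q$ and $\|\beta_-^*\|\le\frac1{20}+\varrho\le1$.

For Condition 1, write (4) as
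$$d_t-\xi_t=(\Gamma d)_t+\Upsilon(\xi_t,a_t),\qquad\Upsilon(\xi,a)=\Xi(\xi,a)-\xi+a-\bar a .$$
The map $\Xi(\cdot,a)$ is the identity outside $[q-\varpi,q+\varpi]$, and it moves points of that interval by at most $Cc_1$. Moreover,
$$\partial_\xi\Xi=\varphi(\xi)/f(\Xi,a),\qquad\partial_a\Xi=-\partial_aF(\Xi,a)/f(\Xi,a).$$
Thus $|\partial_\xi\Upsilon|\le Cc_1$ and $|\partial_a\Upsilon|\le C$.

Take two inputs $(\xi,w)$ at Euclidean distance $D_0$. Let $D_1$ be the distance between the corresponding vectors $d-\xi$. For small $c_1,c_2,c_3$,
$$D_1\le(0.08+C\|\Theta\|)(D_0+D_1)+C(c_1+\varrho)D_0\le0.2(D_0+D_1).$$
So the map $(\xi,w)\mapsto d-\xi$ is $\frac14$-Lipschitz.

It follows that $x_t^\top u=u_1+Z_1+Z_2$. Here $Z_1\sim N(0,\|u_-\|^2)$ is a linear form in $(w_t,\xi_{t-1},\dots,\xi_{t-m})$, and is independent of $\mathcal F_{t-m-1}$. The term $Z_2$ is a $(\|u_-\|/4)$-Lipschitz function of the Gaussian inputs. By the Gaussian Poincaré inequality, its conditional standard deviation given $\mathcal F_{t-m-1}$ is at most $\|u_-\|/4$. Since $\mathbb E|c+Z_1|\ge\mathbb E|Z_1|$ for every real $c$,
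$$\mathbb E(|x_t^\top u|\mid\mathcal F_{t-m-1})\ge\big(\sqrt{2/\pi}-\tfrac14\big)\|u_-\|\ge\tfrac12\|u_-\| .$$
This is Condition 1(b).

For unit $u$, Gaussian concentration shows that $x_t^\top u-\mathbb Ex_t^\top u$ is sub-Gaussian with an absolute constant. It remains to bound the mean. The coupled $\tilde P_\theta$ path is centered and differs from $d$ with probability at most $n^{-30}$. The coordinates of both paths have bounded variances. By the Cauchy–Schwarz inequality,
$$\|\mathbb Ed\|\le n^{-15}(\|\mathbb Ed\|+C\sqrt n)$$
with an absolute $C$. So $\|\mathbb Ed\|$ is bounded by an absolute constant, and Condition 1(a) follows. ∎

### C.3. Proof of Proposition 3

Under $\tilde P_\theta$, the density of $d$ given $w$ is $\mathsf p=\prod_tf(z_t,a_t)$, where $z=Ad$. Write $\partial_i=\partial/\partial d_i$. For functions of $(z,a)$, a prime denotes $\partial_z$, and a subscript $t$ denotes evaluation at $(z_t,a_t)$.

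*Step 1: one-dimensional identities.* Let $\chi_1(y)=\int_{-\infty}^y\chi$. It is supported on $[-1,1]$ because $\int\chi=0$. Define
$$\zeta=-\frac{f'}f,\qquad v=\frac{\kappa'(a)}f\,\chi\Big(\frac{z-q}\varpi\Big),\qquad\nu=-\frac{\varpi\kappa'(a)}f\,\chi_1\Big(\frac{z-q}\varpi\Big).$$
For a function $K$ of the data, let $\mathsf D_tK=-\partial_tK+\zeta_tK$. Direct differentiation gives
$$\mathsf D_t1=\zeta_t,\qquad\mathsf D_tv_t=s_t,\qquad\mathsf D_t\nu_t=v_t.\tag{12}$$
With $\iota=\mathbf 1\{|z-q|\le\varpi\}$, we also have
$$|v|+|\zeta v|+|\nu|+|\nu'|\lesssim\iota,\qquad|v'|+|s|\lesssim\iota/\varpi,\qquad|\zeta|\lesssim1+|z|.\tag{13}$$

For a smooth matrix-valued function $V$ of $d$, define
$$U_i(V)=-\frac{\partial_i(V_i\mathsf p)}{\mathsf p}=-\partial_iV_i+\ell_iV_i,\qquad\ell=A^\top\zeta-\Theta^\top s .$$
The fields $V$ used below, and the derivatives $\partial_iV_i$, grow at most polynomially, while $\mathsf p$ has Gaussian tails. Integrating over $d_i$ therefore gives $\mathbb E\{U_i(V)\mid w,(d_j)_{j\ne i}\}=0$. Summing over $i$,
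$$\sum_iU_i(V)=-\sum_i\partial_iV_i+\sum_t\zeta_t(AV)_t-\sum_ts_t(\Theta V)_t.\tag{14}$$

*Step 2: charging the preceding days.* Let $Y$ have rows $y_t$, and define
$$G=-\Gamma^\top/\|\gamma\|^2,\qquad V^{(1)}=GD_vY .$$
The entry $G_{it}$ is nonzero only when $t\ge1$ and $1\le t-i\le m_0$. For these pairs, $y_t$ and $a_t$ do not depend on $d_i$, and $\partial_iz_t=-\gamma_{t-i}$. Let $\Omega$ have entries $1/m_0$ at these pairs and zero elsewhere. Then
$$\partial_iV_i^{(1)}=(\Omega D_{v'}Y)_i,\qquad\sum_i\partial_iV_i^{(1)}=\sum_tv_t'y_t.\tag{15}$$

We have $(AG)_{tt}=1$ for $t\ge1$. Let $J_-$ and $J_+$ be the strictly lower and strictly upper triangular parts of $AG$. Since $-v_t'+\zeta_tv_t=s_t$, equation (14) becomes
$$\sum_iU_i(V^{(1)})=S+\sum_t\Big\{\zeta_t(J_-D_vY)_t+v_t(J_+^\top\zeta)_t\,y_t-s_t(\Theta V^{(1)})_t\Big\}.$$

The three factors multiplying $\zeta_t$, $v_t$ and $s_t$ depend only on $w$ and on demands before day $t$. For the third factor, $(\Theta V^{(1)})_t$ involves only rows $i\le t-m_0-1$, and row $i$ involves only days up to $i+m_0$. By (12), therefore,
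$$\sum_iU_i(V^{(1)})=S+\sum_t\mathsf D_tK_t,\qquad K_t=(J_-D_vY)_t+\nu_t(J_+^\top\zeta)_t\,y_t-v_t(\Theta V^{(1)})_t.\tag{16}$$

*Step 3: cancelling the remainder.* Let
$$V^{(2)}=(A-D_v\Theta)^{-1}K .$$
The inverse has norm at most two, because $\theta$ is regular. The rows satisfy
$$V_t^{(2)}=(\Gamma V^{(2)})_t+v_t(\Theta V^{(2)})_t+K_t .$$
By induction, row $t$ depends on no demand after day $t$. Hence
$$\partial_tV_t^{(2)}=v_t'(\Theta V^{(2)})_t+\partial_tK_t,\qquad\partial_tK_t=\nu_t'(J_+^\top\zeta)_t\,y_t-v_t'(\Theta V^{(1)})_t.\tag{17}$$
Substitute into (14). The coefficient of $(\Theta V^{(2)})_t$ is $-v_t'+\zeta_tv_t-s_t=0$, so
$$\sum_iU_i(V^{(2)})=\sum_t\mathsf D_tK_t .$$
By (16), the rows $U_i=U_i(V^{(1)}-V^{(2)})$ sum to $S$. By Step 1, they have the required conditional means.

*Step 4: a deterministic bound.* The triangular parts satisfy $\|J_\pm\|\lesssim L\|AG\|\lesssim L$. Indeed, repeated bisection writes a strictly triangular part as a sum of $O(L)$ matrices, each consisting of submatrices on disjoint rows and columns.

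Put
$$\mathcal M=\|D_\iota Y\|,\qquad\mathcal Z=1+\|\ell\|_\infty+\|J_+^\top\zeta\|_\infty .$$
By (13) and (16),
$$\|V^{(1)}\|\lesssim\mathcal M,\qquad\|V^{(2)}\|\le2\|K\|\lesssim(L+\mathcal Z)\mathcal M .$$
Regularity gives $\|D_{v'}\Theta\|\lesssim1$. By (17), the matrix with rows $\partial_tV_t^{(2)}$ also has norm at most $C(L+\mathcal Z)\mathcal M$.

The row and column sums of $\Omega$ are at most one, so $\|\Omega\|\le1$. Since $v'=\zeta v-s$, the matrix in (15) has norm at most $\|\Omega D_sY\|+C\mathcal M$. Altogether,
$$\|U\|\lesssim\mathcal Z(L+\mathcal Z)\mathcal M+\|\Omega D_sY\|.\tag{18}$$

*Step 5: probabilistic bounds.* Since $\int f'=\int\partial_af=0$, both $\zeta_t$ and $\varpi s_t$ are martingale differences. By (13) they are conditionally sub-Gaussian. The columns of $A$, $J_+$ and $\Theta/\varpi$ have bounded Euclidean norms. Each coordinate of $\ell$ and of $J_+^\top\zeta$ is thus sub-Gaussian with a bounded constant. So $\mathcal Z\lesssim\sqrt L$ with probability at least $1-n^{-30}$.

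Apply Lemma 4 to $\varsigma=s$, with $k_1\asymp\varpi^{-1}$, $k_2\asymp\varpi^{-2}$ and $k_3=1/m_0$. Since $m_0\varpi^2\ge\frac14$ and $p\le n\varpi^2$,
$$\|\Omega D_sY\|^2\lesssim L^2\Big(\frac n{m_0\varpi}+\frac p\varpi\Big)+\frac{L^3p}{m_0\varpi^2}\lesssim L^3n\varpi .$$
Apply it again with the identity matrix and $\varsigma_t=\iota_t-\mathbb E(\iota_t\mid\mathcal G_t)$. Using $\mathbb E(\iota_t\mid\mathcal G_t)\lesssim\varpi$ and Lemma 2,
$$\mathcal M^2\lesssim\varpi^2\|Y\|^2+L^2n\varpi+L^3p\lesssim L^3n\varpi .$$
By (18), $\|U\|^2\lesssim L^6n\varpi$ outside an event of probability $Cn^{-30}$.

On every outcome, (18) gives $\|U\|\lesssim(L\mathcal Z^2+\sqrt n)\|Y\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Sub-Gaussian moment bounds then give $\mathbb E\|U\|^4\lesssim n^8$. The exceptional event therefore contributes $O(n^{-11})$ to $\mathbb E\|U\|^2$. ∎

## Appendix D. Proofs of Technical Lemmas

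### D.1. Proof of Lemma 1

Given $\mathcal G_t$, the expected excess cost on day $t$ is $\int_0^{x_t^\top\delta}\{F_t(y)-\tau\}\,dy$. By Condition 2, it lies between $f_lH(|x_t^\top\delta|)$ and $f_u(x_t^\top\delta)^2/2$. The lower bound follows from Jensen's inequality and Condition 1(b). The upper bound follows from Condition 1(a), which gives $\mathbb E(x_t^\top\delta)^2\le\upsilon^2\|\delta\|^2$. ∎

### D.2. Proof of Lemma 2

Each $d_t$ with $t<n$ is a coordinate of a feature vector. The bound on the demands follows from Condition 1(a) and a union bound.

The covariate matrix of $p$ consecutive days has independent, centered, sub-Gaussian rows and fewer than $p$ columns. A net argument bounds its norm by $C\sqrt{p+L}$ with probability at least $1-n^{-33}$.

Split the lag matrix into at most $2p/m$ groups of at most $m$ consecutive rows. Each group is Toeplitz. Its norm is at most the maximum modulus of a trigonometric polynomial whose coefficients are at most $2m$ consecutive demands. These demands occur in two feature vectors, so each value of the polynomial has sub-Gaussian norm at most $C\sqrt m$. By Bernstein's inequality it suffices, up to a factor of two, to consider $Cm$ equally spaced points. With probability at least $1-n^{-33}$, all groups therefore have squared norm at most $CmL$. The lag matrix then has squared norm at most $CpL$.

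A union bound over the at most $n$ intervals proves the probability claim. On $\mathcal E$, any $p$ consecutive feature rows have squared norm at most $3M^2$. Any $N\ge p$ consecutive rows are covered by at most $2N/p$ such intervals, which gives the remaining claims. ∎

### D.3. Proof of Lemma 3

Condition on the records preceding $I$ and on the independent noise. Given $\mathcal G_t$, the residual $x_t^\top\beta-d_t$ has density at most $f_u$. For any number $\gamma$ with $|\gamma|\le1$,
$$\mathbb E\big\{(1+\gamma^2/\bar e_t^2)^{1/4}-1\mid\mathcal G_t\big\}\le\gamma^2+2f_u\int_0^\infty\Big\{\Big(1+\frac{\gamma^2}{\max(y,\varpi)^2}\Big)^{1/4}-1\Big\}dy .$$
The inequality $(1+x)^{1/4}\le1+x/4$ bounds the integral by $\gamma^2/(2\varpi)$. Replacing $\max(y,\varpi)$ by $y$ and rescaling bounds it by
$$|\gamma|\int_0^\infty\{(1+y^{-2})^{1/4}-1\}\,dy\lesssim|\gamma| .$$
The conditional expectation is therefore at most $C\min(|\gamma|,\gamma^2/\varpi)$.

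We have $\sum_j|\gamma_j|\le1+\sqrt m$ and $\sum_j\gamma_j^2\le2$. Successive conditioning gives, for each $i$,
$$\mathbb E\exp\Big\{\frac14\sum_{t\in I}\log(1+\gamma_{t-i}^2/\bar e_t^2)\Big\}\le\exp\{C\min(\sqrt m,1/\varpi)\}.$$
Markov's inequality and a union bound over the at most $2p$ nontrivial constraints complete the proof. ∎

### D.4. Proof of Lemma 4

We use the rectangular matrix Freedman inequality (Tropp 2011, Corollary 1.3). Consider a martingale of $n_1\times n_2$ matrices that starts at zero and has increments of norm at most $R_0$. The probability that its norm reaches $x$ while both predictable quadratic variations have norm at most $V_0$ is at most
$$(n_1+n_2)\exp\Big\{-\frac{x^2/2}{V_0+R_0x/3}\Big\}.$$

Apply this to the increments $\varsigma_t\,\Omega_{\cdot t}\,y_t^\top\mathbf 1\{\|y_t\|\le2M\}$, which are centered given $\mathcal G_t$. Their norms are at most $R_0=2M\sqrt{k_2k_3}$. The two predictable variations are bounded, in the semidefinite order, by $k_1k_3Y^\top Y$ and $4k_1M^2\Omega\Omega^\top$.

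On $\mathcal E$, the increments sum to $\Omega D_\varsigma Y$, and both variations have norm at most $V_0=CLk_1(k_3n+p)$. Taking $x=C(\sqrt{V_0L}+R_0L)$ proves the lemma. ∎
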